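# On Hierarchical Compression and the Possible Laws of Information Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a branching compression hierarchy, the mutual algorithmic information between two substrings is bounded by a power of their distance. We ask which functions of the distance can actually occur. First, hierarchies produce every pattern of values below one half of their bound. Second, a function with values in $[0,1/2]$ is an asymptotic information profile of binary sequences if and only if it is a uniform limit of Fourier–Stieltjes sequences. In both results the constant $1/2$ is optimal. For Shannon information we obtain exact equality: every positive sequence tending to zero is the mutual information function of a stationary process of finite entropy. Zeros can be prescribed freely below any power law, but not in general. Over finite alphabets, all patterns below a small multiple of $d^{-\nu}$ occur if and only if $\nu>1$.

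**Keywords:** Hierarchical compression · Algorithmic complexity · Mutual information function · Power laws · Herglotz theorem

## 1 Introduction

An induction method can only exploit the structure of natural data if we know what that structure is. A popular source of evidence is the mutual information between two pieces of data as a function of their distance. Lin and Tegmark [1] showed that it decays exponentially for finite, irreducible and aperiodic hidden Markov models, whereas tree grammars can produce power laws. Franz [2] derived a power law bound for algorithmic information in branching compression hierarchies (BCHs), and took the power laws seen in nature as evidence for such hierarchies.

To weigh this evidence, one has to know what else could have been observed. *Which functions of the distance can mutual information follow at all, and which of them can a hierarchy produce?*

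For correlations, the first question is answered by Herglotz's theorem: exactly the positive definite functions occur. We know of no counterpart for mutual information. For weakly dependent bits it is roughly a squared correlation [3], but in general it need not be positive definite [4]. Processes with prescribed mixing coefficients have been constructed [5,6]. Those coefficients, however, involve whole sets of positions and are monotone in the distance.

Closer results concern finitely many strings. Hou [7], extending Hutter [8], realizes every complete bipartite graph by strings that share half of their information when adjacent and are independent otherwise. In secret sharing, Applebaum and Arkis [9] let an arbitrary set of pairs recover a long secret at a constant rate, and Liu, Vaikuntanathan and Wee [10] do so for one bit with shares of subpolynomial length.

In this paper, we realize every graph at the optimal rate $1/2$ and deduce that a hierarchy can produce anything below half of its bound. We proceed to characterize, up to scale, the information profiles of infinite sequences. Finally, we study exact realization, where power laws turn out to play a special role.

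## 2 Preliminaries

Logarithms have base 2, $l(x)$ is the length of a string, $K$ is prefix complexity and $I(x:y)\equiv K(y)-K(y|x)$. For strings of length $O(N)$, the signs $\approx$ and $\lesssim$ hide an error $O(\log N)$, whose constant may depend on a fixed tree or matrix. At this precision $I$ is symmetric and obeys the usual information inequalities [11,12]. In particular,

$$I(x:y)+I(x:z)-I(y:z)\lesssim I(x:y,z)\lesssim K(x).\tag{2.1}$$

If $\xi\in\mathbb F_3^k$ is incompressible, $k=O(N)$, and $A$ is a linear map of complexity $O(\log N)$, then, as in [12],

$$K(A\xi)\approx \operatorname{rank}(A)\log 3.\tag{2.2}$$

Indeed, $A\xi$ is specified by its index in the image, and $\xi$ by $A\xi$ and its index in the fibre.

A *process* is a stationary sequence $X=(X_i)_{i\in\mathbb Z}$ over a countable alphabet. By its *entropy* we mean $H(X_0)$. Its *mutual information function* is the Shannon information $I_X(d)\equiv I(X_0;X_d)$, $d\ge1$. The binary entropy function is $h_2$.

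Countably many independent processes with summable entropies can be run side by side, and then entropies and mutual information functions add. The alphabet stays countable: since $H\ge 1-\max_a p(a)$, the Borel–Cantelli lemma shows that almost surely all but finitely many components take their most likely value.

Let $\mathcal B$ be the algebra of Fourier–Stieltjes sequences $g(d)=\int e^{id\theta}d\mu(\theta)$, $d\in\mathbb Z$, where $\mu$ is a finite complex measure on the circle. The norm $\|g\|$ is the total variation of $\mu$ and is submultiplicative. By Herglotz's theorem [13], a positive definite $g$ lies in $\mathcal B$ and has norm $g(0)$. Likewise, $d\mapsto \mathbb E f(X_0)f'(X_d)$ lies in $\mathcal B$ and has norm at most $\|f\|_2\|f'\|_2$.

Let $\mathcal E$ be the space of **uniform limits, on $d\geq1$, of real even members of $\mathcal B$**. This is the real even part of the Eberlein algebra. It contains every sequence tending to zero.

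## 3 Branching Compression Hierarchies Create Arbitrary Patterns

Call a symmetric rational matrix $m$ on a finite set $V$ *admissible* if $m(u,u)=1$ and $0\le m(u,v)\le 1/2$ for $u\ne v$. By Eq. (2.1), a string cannot share more than half of its information with each of two independent strings. Up to that threshold there is no obstruction at all.

The idea is to let each string reveal one half of a random vector, the half being selected by an involution. Commuting involutions select halves that overlap, and anticommuting ones select independent halves. Involutions with any prescribed commutation graph are well known from the theory of Clifford algebras [14].

**Lemma 1 (Arbitrary overlaps).** *For every admissible $m$ there are arbitrarily large $s$ and surjective linear maps $A_u:\mathbb F_3^{2s}\to\mathbb F_3^{s}$, $u\in V$, such that*

$$\operatorname{rank}(A_u,A_v)=(2-m(u,v))\,s.\tag{3.1}$$

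*Hence, for uniform $\xi$, each $A_u\xi$ has entropy $\sigma\equiv s\log3$, and $I(A_u\xi;A_v\xi)=m(u,v)\sigma$.*

**An Example.** Take a random $2\times2$ array. Its first column shares one of its two entries with the first row, and one linear combination with the sum of the rows. Yet the first row and the sum of the rows are independent.

We now turn to hierarchies whose nodes all have the same complexity.

**Definition 1 (Uniform hierarchy).** *Fix a perfect tree with branching factor $b\geq2$ and a dissipation rate $0<\alpha<1$. A **uniform hierarchy** assigns, for all large $N$, a string $q_v$ of length $O(N)$ to each node. A node $v$ with parent $v'$ is computed as $q_v=f_v(p_v)$, where $p_v$ is a substring of $q_{v'}$ and the program $f_v$, its feature, satisfies $l(f_v)+l(p_v)<l(q_v)$. We require:*

1. *$K(q_v)\approx N$, $K(p_v)\approx\alpha N$ and $l(f_v)\approx(1-\alpha)N$.*
2. *The root string and the features are independent: their joint complexity is $\approx N+\sum_v l(f_v)$.*
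3. *$K(p_v|q_a)\approx\alpha K(q_{v'}|q_a)$ for every proper ancestor $a$ of $v$.*

These conditions include the uniformity and independence assumptions of [2]. Unlike [2], we do not require features to be shortest. Every string that is compressible by more than a constant has a feature of constant length [15, Lemma 2.2]. With such features, the prefactor in the bound of [2] would cancel the decay.

Let $h(i,j)$ be the height of the lowest common ancestor of the leaves $x_i$ and $x_j$. In this setting Franz's bound reads

$$I(x_i:x_j)\lesssim \alpha^{h(i,j)}N\le |i-j|^{-\nu}N,\qquad \nu=\log_b(1/\alpha).\tag{3.2}$$

**Theorem 1 (Everything below half of the bound occurs).** *Let $\alpha\le1/2$ be rational, and let $M_{ij}=M_{ji}$ be any rational numbers with*

$$0\le M_{ij}\le\tfrac12\,\alpha^{h(i,j)}\qquad(i\ne j).$$

*Then some uniform hierarchy satisfies $I(x_i:x_j)\approx M_{ij}N$ for all $i\ne j$. On trees of height at least two, the factor $1/2$ cannot be increased.*

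The restriction on $\alpha$ is necessary, since siblings always share at least about $(2\alpha-1)N$ bits. For $\alpha\le 1/2$, the first inequality in Eq. (3.2) is therefore the only constraint on pairwise information, up to a factor of two. The leaves may even share more information the farther apart they are.

## 4 Information Profiles Are Limits of Fourier Transforms

So far the number of substrings was fixed. We now prescribe all distances at once and average over positions, as is done with empirical data.

**Definition 2 (Attainable profile).** *A function $\varphi(d)\geq0$, $d\ge1$, is **attainable** if for every $\varepsilon>0$ there are arbitrarily large $N$ and sequences $x_1x_2\cdots$ of $N$-bit strings such that*

$$\limsup_{n\to\infty}\left|\frac1{nN}\sum_{i=1}^n I(x_i:x_{i+d})-\varphi(d)\right|\le\varepsilon\quad\text{for all }d\ge1.\tag{4.1}$$

The next lemma reduces infinitely many positions to finitely many labels.

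**Lemma 2 (Finite labelling).** *Let $\varphi\in\mathcal E$ take values in $[0,1/2]$, and let $\varepsilon>0$. There are a process $(t_i)$ over a finite set $V$ and an admissible matrix $m$ on $V$ such that $\mathbb E|m(t_0,t_d)-\varphi(d)|\le\varepsilon$ for all $d\ge1$.*

This gives our main characterization.

**Theorem 2 (A Herglotz theorem for algorithmic information).** *Every attainable function lies in $\mathcal E$. Conversely, every function in $\mathcal E$ with values in $[0,1/2]$ is attainable. The constant $1/2$ cannot be increased.*

Thus every decay law with values in $[0,1/2]$ is attainable, however slow or irregular. Restrictions arise only when information does not decay. For example, $(2+\sin\ln d)/6$ is not attainable, since it has no Cesàro mean while all members of $\mathcal B$, and hence of $\mathcal E$, have one.

## 5 Every Positive Decay Law Occurs Exactly

Algorithmic information depends on the reference machine, so the question of exact equality belongs to Shannon information. To remove the error, we switch the construction of Lemma 1 on with a small probability, a scaling device taken from [16]. We then correct the remainder infinitely often.

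**Theorem 3 (Exact realization).** *The mutual information function of every process of finite entropy lies in $\mathcal E$. Conversely, suppose that either*

- *(a) $\varphi(d)>0$ for all $d$ and $\varphi(d)\to0$, or*
- *(b) $\varphi\in\mathcal E$ and $\inf\varphi>0$.*

*Then for every real $H>2\sup\varphi$ there is a process with*

$$H(X_0)=H,\qquad I_X(d)=\varphi(d)\quad\text{for all }d\ge1.\tag{5.1}$$

*The factor $2$ cannot be decreased. In case (a), $X_i$ can be taken to be a function of the state of a stationary mixing Markov chain of entropy at most $2H$.*

Among functions bounded away from zero, this is an exact characterization. In case (a), it shows that a non-branching chain reproduces any positive decay law. The exponential decay in [1] thus depends on the number of states being finite. A bound on their entropy does not force any particular rate.

## 6 A Power Law Bound Allows Any Pattern of Independence

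The random switch creates a little dependence, which is why Theorem 3 assumes positivity. For exact zeros we need a construction with much shorter symbols. We adapt the matching vector protocols of [10,17,18], and mask their messages with the row and column construction used in [7].

**Lemma 3 (Prescribed independence).** *There is $L(n)=n^{o(1)}$, $L(n)\ge1$, with the following property. For every $S\subseteq\{1,\dots,n\}$, some process over at most $2^{L(n)}$ symbols has $I_X(d)\ge1$ for $d\in S$ and $I_X(d)=0$ for all other $d\geq1$.*

**Theorem 4 (Exact zeros).**

1. *Let $C,\nu>0$. Every function with $0\le\varphi(d)\le Cd^{-\nu}$ is the mutual information function of a process of finite entropy.*
2. *There is a function $0\le\varphi(d)=O((\log d)^{-1/3})$ of which no positive multiple is the mutual information function of a process of finite entropy.*

So positivity cannot be dropped from Theorem 3(a), but it can be exchanged for a power law bound with any exponent, at the price of the sharp entropy bound.

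## 7 Finite Alphabets Have a Critical Exponent

The processes in Theorems 3 and 4 use infinitely many symbols. For slow decay this is unavoidable.

**Theorem 5 (The critical exponent is one).**

1. *For $\nu>1$ there is $c>0$ such that every function with $0\le\varphi(d)\le cd^{-\nu}$ is the mutual information function of a binary process.*
2. *Let $0<\nu\le1$, $c>0$ and $\omega_d\in\{0,1\}$. If a process over a finite alphabet satisfies*
$$I_X(d)=c\,(1+\omega_d+o(1))\,d^{-\nu},\tag{7.1}$$
*then $K(\omega_1\cdots\omega_n)=o(n)$.*

In other words, over a finite alphabet a fast power law can be modulated by an arbitrary message. A slow one can only be modulated by a message that is almost completely compressible.

## 8 Discussion

Pairwise information says little about the architecture that produced the data. Hierarchies generate all patterns below half of their bound, and chains of small entropy generate all positive decay laws. An inference from power laws to hierarchies therefore needs a further assumption, such as a limit on the number of states. The size of the alphabet, in contrast, leaves a trace in the profile, as Theorem 5 shows.

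Some questions remain. We have not classified the attainable profiles that exceed $1/2$. The processes built for Theorem 3(b) are not ergodic. The slowest decay that allows arbitrary zeros is only located between the two parts of Theorem 4. Finally, Lemma 1 uses strings whose length is exponential in their number, and it would be useful to know how short they can be.

## A Proofs

*Proof (Lemma 1).* Order $V$, let $n=|V|$, and first consider a graph on $V$ with adjacency $\sim$. On the $\mathbb F_3$-space with basis $e_z$, $z\in\{0,1\}^V$, define

$$P_ue_z=(-1)^{\sum_{w<u,\;w\not\sim u}z_w}\,e_{z\oplus u},$$

where $z\oplus u$ flips the bit $z_u$. Then $P_u^2=1$. For $u<v$, the sign in $P_u$ does not depend on $z_v$, and the sign in $P_v$ depends on $z_u$ exactly when $u\not\sim v$. So $P_u$ and $P_v$ commute if $u\sim v$ and anticommute otherwise.

A vector fixed by $P_u$ is freely determined by its coordinates with $z_u=0$. The fixed space thus has dimension $s_0=2^{n-1}$. Let $A_u$ be a surjection onto $\mathbb F_3^{s_0}$ with this kernel.

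If $u\sim v$, a common fixed vector is freely determined by its coordinates with $z_u=z_v=0$, so $\operatorname{rank}(A_u,A_v)=2s_0-s_0/2$. Otherwise a common fixed vector satisfies $w=P_uP_vw=-P_vP_uw=-w$ and vanishes, so the rank is $2s_0$.

Given $m$, choose an arbitrarily large integer $R$ such that all $2Rm(u,v)$ are integers. For $r=1,\dots,R$, form the graph joining $u\ne v$ when $2Rm(u,v)\ge r$. Take the direct sum of the $R$ constructions. Then $s=Rs_0$, and the rank of $(A_u,A_v)$ is $2s-2Rm(u,v)s_0/2$. □

*Proof (Theorem 1).* Apply Lemma 1 to the leaves, with $m(i,j)=M_{ij}/\alpha^{h(i,j)}$ for $i\neq j$. Call an element of $\mathbb F_3^{2s}$ a packet. Choose $P$ with $2\sigma P=N+O(1)$, divisible by a fixed integer that makes all counts below integral. All data called fresh are disjoint parts of one incompressible vector.

Each internal node holds $P$ packets, grouped by the node at which they were created.

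- The root holds $P$ fresh packets.
- Any other internal node inherits the first fraction $\alpha$ of each of its parent's groups, and adds $(1-\alpha)P$ fresh packets.
- Leaf $i$ takes the first fraction $2\alpha$ of each of its parent's groups and inherits their images under $A_i$. It adds $2sP(1-\alpha)$ fresh field elements.

Let $p_v$ encode the data inherited by $v$ in $\alpha N+O(1)$ bits. Let $q_v$ consist of the encoded data of $v$, the strings $p_w$ of its children, and $N$ zeros. The program $f_v$ contains the fresh data of $v$ and $O(\log N)$ further bits. Then $l(f_v)+l(p_v)\approx N$, which is less than $l(q_v)$ for large $N$.

Conditions 1 and 2 follow from Eq. (2.2). For condition 3, the string $q_a$ determines those packets of $v'$ that were created at or above $a$, and it is independent of the others. From each group, $p_v$ retains exactly the fraction $\alpha$ of the rank.

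The parents of leaves $i$ and $j$ hold the same $\alpha^{h-1}P$ packets created at or above their lowest common ancestor, where $h=h(i,j)$. Both leaves select the same $2\alpha^hP$ of them. All their other sources are disjoint. Hence

$$I(x_i:x_j)\approx2\alpha^hP\,m(i,j)\,\sigma\approx M_{ij}N.$$

For optimality, consider any uniform hierarchy. Since $K(f_v,p_v)\lesssim K(q_v)$, the string $q_v$ and the pair $(f_v,p_v)$ determine each other up to $O(\log N)$ bits. Conditions 2 and 3 then give

$$K(q_v|q_a)\approx(1-\alpha)N+\alpha K(q_{v'}|q_a).$$

By induction, $I(q_a:x)\approx\alpha^hN$ for a leaf $x$ with ancestor $a$ at height $h$, as in [2].

Let $h\geq 2$, let $x$ lie below one child of $a$, and let two leaves $y,z$ lie below another. Given $q_a$, the strings $x$ and $(y,z)$ are computed from disjoint sets of features, so they are conditionally independent. Equation (2.1) yields

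$$I(x:y)+I(x:z)-I(y:z)\lesssim I(x:q_a)\approx\alpha^hN.$$

If $I(y:z)\approx0$, the first two terms cannot both be $\approx c\alpha^hN$ with $c>1/2$. □

*Proof (Lemma 2).* Choose a real even $g\in\mathcal B$ within $\varepsilon/4$ of $\varphi$. Its measure is real and symmetric, so the Jordan decomposition gives $g=r_+-r_-$ with two real autocovariance functions. Take $k$ centered Gaussian sequences with each of these covariances, all independent. Collect their values at time $i$ in $W_i\in\mathbb R^{2k}$. The symmetric expression

$$\frac1k\sum_{j=1}^k\left(W^+_{0,j}W^+_{d,j}-W^-_{0,j}W^-_{d,j}\right)$$

has mean $g(d)$ and variance at most $2(r_+(0)^2+r_-(0)^2)/k$. Clip it to $[0,1/2]$ and call the result $e(W_0,W_d)$. For large $k$ we have $\mathbb E|e-\varphi(d)|\le\varepsilon/2$ for all $d\geq1$.

The function $e$ is bounded and uniformly continuous on compact sets. Divide a large cube in $\mathbb R^{2k}$ into small cells, with one more cell for its complement. Some symmetric rational function of pairs of cells, with values in $[0,1/2]$, then approximates $e(W_0,W_d)$ within $\varepsilon/4$ in the mean, uniformly in $d$.

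Let $t_i$ consist of the cell of $W_i$ and an independent uniform tag from $\{1,\dots,\lceil4/\varepsilon\rceil\}$. Define $m$ by the function of cells for distinct labels, and as $1$ for equal labels. The latter case has probability at most $\varepsilon/4$. □

*Proof (Theorem 2).* Suppose Eq. (4.1) holds. Along a subsequence of $n$, the frequencies of all finite words over the alphabet $\{0,1\}^N$ converge. The limits define a process with pair distributions $p_d$. The function

$$g(d)=\frac1{2N}\sum_{x,y}p_d(x,y)\bigl(I(x:y)+I(y:x)\bigr)$$

is a real even member of $\mathcal B$. By symmetry of information it is within $\varepsilon+O(N^{-1}\log N)$ of $\varphi$. Hence $\varphi\in\mathcal E$.

Conversely, take $(t_i)$ and $m$ from Lemma 2, and the maps $A_t$ from Lemma 1. Apply $A_t$ to each member of an incompressible list of $\lfloor N/\sigma\rfloor$ packets, and encode the result as an $N$-bit string $y_t$. By Eq. (2.2), $I(y_t:y_{t'})\approx m(t,t')N$ for all labels.

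Every process over a finite alphabet, ergodic or not, has a generic sequence, that is, one in which each word has its prescribed frequency [19]. Take such a sequence of labels and replace each label $t$ by $y_t$. For large $N$, Eq. (4.1) holds with $2\varepsilon$.

Finally, averaging Eq. (2.1) over three consecutive blocks gives

$$2\varphi(1)\le1+\varphi(2).\tag{A.1}$$

So $(c,0,0,\dots)$ is not attainable for $c>1/2$. □

*Proof (Theorem 3).* Over a finite alphabet, $I_X(d)$ is a continuous function of the finitely many probabilities $p_d(x,y)$, each of which lies in $\mathcal B$. Polynomial approximation, followed by taking even parts, shows that $I_X\in\mathcal E$. In general, let $X'$ merge all but finitely many symbols of $X$. Then $|I_X-I_{X'}|\le2H(X_0|X_0')$, which can be made arbitrarily small.

For the converse we prove the following step.

*If $R$ satisfies (a) or (b), $\sup R\le a/2$ and $\eta>0$, then there is a process of entropy at most $a+\eta$ such that $R-I_X$ satisfies the same condition and is at most $2\eta$.*

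*Case (a).* Choose a finitely supported rational function $m(d)\geq0$ with $0<R(d)-am(d)\le\eta$. Choose $n$ beyond its support such that $am(d)d/n\le\eta$ for all $d$. Apply Lemma 1 on $\{1,\dots,n\}$ with off-diagonal entries $m(|u-v|)$, and put $p=a/(n\sigma)$.

Every window of $n$ consecutive integers is independently active with probability $p$. An active window draws its own uniform $\xi$ and hands $A_u\xi$ to its $u$th position. An inactive window hands out blanks. Let $X_i$ list the $n$ items that position $i$ receives. Then

$$H(X_0)=a+nh_2(p),\qquad I_X(d)=(1-d/n)_+\bigl(am(d)+nh_2(p)\bigr).$$

For large $s$, the term $nh_2(p)$ is smaller than $\eta$ and than $R(d)-am(d)$ for every $d<n$. This proves the step.

The states of the $n$ windows containing $i$, each blank or a vector $\xi$, form a Markov chain that determines $X_i$. It is a shift register fed with independent symbols, and its entropy is $2a+nh_2(p)\le2H(X_0)$.

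*Case (b).* Let $\delta=\min(\eta,\inf R)$. Apply Lemma 2 to $(R-\delta)/a$ with error $\delta/(4a)$, and Lemma 1 to the resulting matrix. Draw one uniform $\xi$, independently of the labels. With probability $p=a/\sigma$, put $X_i=(t_i,A_{t_i}\xi)$ for all $i$. Otherwise let all $X_i$ be blank. The chain rule gives

$$H(X_0)=a+h_2(p)+pH(t_0),\qquad I_X(d)=a\,\mathbb Em(t_0,t_d)+h_2(p)+pI(t_0;t_d).$$

For large $s$ we have $h_2(p)+pH(t_0)\le\delta/4$, and so $\delta/2\le R-I_X\le2\eta$. The remainder lies in $\mathcal E$ by the first paragraph. This proves the step.

Now apply the step to $\varphi$ and then to each successive remainder, with $\eta_k=2^{-k}\eta$, $a_1=2\sup\varphi$ and $a_{k+1}=4\eta_k$. Run side by side, these processes have mutual information function $\varphi$ and entropy at most $2\sup\varphi+5\eta$. For small $\eta$ this is below $H$, and an i.i.d. component supplies the difference. In case (a), the product of the Markov chains and this component is a Markov chain of entropy at most $2H$. It is a factor of an i.i.d. sequence and hence mixing.

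Finally, the Shannon form of Eq. (2.1) gives $H\ge2\varphi(1)-\varphi(2)$. Taking $\varphi(1)=\sup\varphi$ and $\varphi(2)$ small shows that the factor $2$ is optimal. □

*Proof (Lemma 3).* On $V=\{0,\dots,2n-1\}$, let $u\sim v$ when $|u-v|\in S$.

Grolmusz's theorem [20], in the form used in [17], provides vectors $a_u,b_u\in\mathbb Z_6^\ell$ with $\ell=n^{o(1)}$, $\langle a_u,b_u\rangle=0$ and $\langle a_u,b_w\rangle\in\{1,3,4\}$ for $u\ne w$. Replace them by $(1,-a_u)$ and $(1,b_u)$. Then

$$\langle a_u,b_u\rangle=1,\qquad\langle a_u,b_w\rangle\text{ is divisible by 2 or 3 for }u\ne w.\tag{A.2}$$

We still call the dimension $\ell$, and pad with zeros so that $2^\ell\ge2n$.

*Messages.* Fix a partition of $V$ into left and right vertices. Draw independently uniform $z\in\mathbb F_3^\ell$, $c\in\mathbb F_2^\ell$ and $\mu_u\in\mathbb F_3$, and bits $\kappa_u$ with mean $1/4$. Let $\tau_w(z)$ be the indicator of $\langle z,b_w\rangle\ne0\bmod3$. For left $u$ and right $v$, define elements of $G=\mathbb F_3^\ell\times\mathbb F_2\times\mathbb F_2^\ell$ by

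$$e_u=\bigl(z+\mu_ua_u,\ \langle a_u,c\rangle+\kappa_u\tau_u(z),\ 0\bigr),\qquad e_v=\Bigl(0,\ 0,\ c+\sum_{w\text{ left},\,w\not\sim v}\tau_w(z)b_w\Bigr).$$

Write $e_u+e_v=(z',\gamma,\beta)$. For $w\ne u$, Eq. (A.2) shows that $\langle a_u,b_w\rangle$ is even or $\tau_w(z)=\tau_w(z')$. Therefore, modulo 2,

$$\gamma+\langle a_u,\beta\rangle=(\text{a function of }z')+\tau_u(z)\bigl(\kappa_u+\mathbf 1_{u\not\sim v}\bigr).\tag{A.3}$$

The map $(z,\mu_u)\mapsto(z',\langle z,b_u\rangle)$ is a bijection, and $c$ masks $\beta$. So $(z',\beta)$ is uniform and independent of the last term in Eq. (A.3).

If $u\not\sim v$, that term equals $1$ with probability $\frac23\cdot\frac34=\frac12$, and $e_u+e_v$ is uniform on $G$. If $u\sim v$, the probability is $\frac23\cdot\frac14=\frac16$, and

$$\log|G|-H(e_u+e_v)=1-h_2(1/6)>1/3.$$

*Masking.* Identify $G$ additively with the ring $\mathbb F_{3^\ell}\times\mathbb F_{2^{\ell+1}}$. Choose points $s_u\in G$ whose pairwise differences are invertible. Let $F(s,t)$ be an independent uniform polynomial over $G$, of degree at most one in each variable. Define the affine polynomials

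$$Z_u=F(s_u,\cdot)+e_u\quad(u\text{ left}),\qquad Z_v=F(\cdot,s_v)-e_v\quad(v\text{ right}).$$

Each is uniform on $G^2$. By interpolation, any two on the same side are independent. Given the messages, a pair from opposite sides is uniform on the $|G|^3$ solutions of $Z_u(s_v)-Z_v(s_u)=e_u+e_v$. Hence $I(Z_u;Z_v)=\log|G|-H(e_u+e_v)$.

Use the $k=\lceil\log2n\rceil$ partitions given by the binary digits of the vertices, each in $6(k+1)$ independent copies. Every vertex receives a tuple that is uniform on one fixed set of size $2^{O(\ell k^2)}$. Non-adjacent tuples are independent. Adjacent ones share at least $2(k+1)$ bits, since some partition separates them.

*Stationarity.* Tile $\mathbb Z$ with independent copies of this array, at a uniform offset $\theta$ modulo $2n$. If $d\notin S$, the pair $(X_0,X_d)$ is uniform for every $\theta$, so $I_X(d)=0$. If $d\in S$, the two positions lie in the same tile with probability at least $1/2$. Thus

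$$I_X(d)\ge I(X_0;X_d|\theta)-H(\theta)\ge(k+1)-k=1.\qquad\square$$

*Proof (Theorem 4).* **Part 1.** By taking independent copies we may assume $C\le1$. We first realize the restriction of $\varphi$ to $2^k\le d<2^{k+1}$. Put $L=L(2^{k+1})$ and $a_j=2^{-k\nu}(1-\frac1{2L})^j$.

Suppose the part $R_j$ that is still to be realized satisfies $0\le R_j\le a_j$, as it does for $j=0$. Apply Lemma 3 to $S=\{d:R_j(d)\ge a_j/2\}$. Keep each symbol independently with probability $p=\sqrt{a_j/(2L)}$, and replace it by a blank otherwise.

This multiplies the mutual information function by exactly $p^2$. The result lies in $[a_j/(2L),a_j/2]$ on $S$ and vanishes elsewhere. Subtracting it leaves $0\le R_{j+1}\le a_{j+1}$. The entropy spent is at most

$$h_2(p)+pL\le3L\sqrt p\le3La_j^{1/4}.$$

The sum over $j$ is at most $24L^2\,2^{-k\nu/4}$. Since $L=2^{o(k)}$, this is summable over $k$. Running all these processes side by side realizes $\varphi$.

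**Part 2.** For $n=2^k$, $k\geq1$, the Rudin–Shapiro construction [21] gives signs $\epsilon_d$, $n\le d<2n$, with $|\sum_d\epsilon_de^{id\theta}|\le\sqrt{2n}$ for all $\theta$. Thus $n/2+O(\sqrt n)$ of the signs are positive, and

$$\Bigl|\sum_{n\le d<2n}\epsilon_dg(d)\Bigr|\le\sqrt{2n}\,\|g\|\qquad(g\in\mathcal B).\tag{A.4}$$

Put $\varphi(d)=k^{-1/3}$ where $\epsilon_d=1$, and $\varphi(d)=0$ elsewhere. Suppose that $I_X=c\varphi$, with $c>0$ and $H=H(X_0)<\infty$.

Let $p$ and $p_d$ be the distributions of $X_0$ and $(X_0,X_d)$. The functions

$$g_{xy}(d)=\frac{p_d(x,y)-p(x)p(y)}{\sqrt{p(x)p(y)}}\tag{A.5}$$

lie in $\mathcal B$ and have norm at most $1$. For $r\ge1$ let $D=\{x:p(x)\ge2^{-r^2}\}$ and $\Lambda_i=-\log p(X_i)$. Define

$$Q(d)=\sum_{x,y\in D}g_{xy}(d)^2,\qquad T(d)=\mathbb E\bigl[\min(\Lambda_0,\Lambda_d)\,\mathbf 1_{\Lambda_0,\Lambda_d>r}\bigr].$$

Since $T(d)=\int_0^\infty\Pr(\Lambda_0,\Lambda_d>\max(t,r))\,dt$, the function $T$ is positive definite. So $g=2Q+T$ has norm at most $2\cdot4^{r^2}+H$. By Markov's inequality,

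$$I_X(d)=0\quad\Longrightarrow\quad g(d)=T(d)\le H\Pr(\Lambda_d>r)\le H^2/r.\tag{A.6}$$

Next we bound $I_X(d)=\sum_{x,y}p_d(x,y)\log\frac{p_d(x,y)}{p(x)p(y)}$ from above. By $\ln t\le t-1$, the terms in $D\times D$ contribute at most

$$\log e\,\bigl(Q(d)+\Pr(X_0,X_d\in D)-\Pr(X_0\in D)^2\bigr)\le2Q(d)+2H/r^2.$$

The remaining pairs have total probability at most $2H/r^2$, and the logarithm is always at most $\min(\Lambda_0,\Lambda_d)$. Splitting according to whether this minimum exceeds $r$, they contribute at most $T(d)+2H/r$. Hence

$$g(d)\ge I_X(d)-4H/r.\tag{A.7}$$

Take $r=\sqrt{k/8}$. By Eqs. (A.6) and (A.7), the sum in Eq. (A.4) is at least $(c/2-o(1))\,nk^{-1/3}$. Its upper bound is $O(n^{3/4})$, which is a contradiction for large $k$. □

*Proof (Theorem 5).* **Part 1.** Two uniform signs with correlation $\pm t$ share $1-h_2((1+t)/2)\ge t^2/2$ bits. For $c\le1$, choose $t_d\in[0,1]$ so that this information equals $\varphi(d)$. Put $\rho_d=\sin(\pi t_d/2)\le3\sqrt{\varphi(d)}$.

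By the Salem–Zygmund bound [22], on each range $2^k\le d<2^{k+1}$ there are signs such that

$$\max_\theta\Bigl|\sum_d\pm\rho_d\cos d\theta\Bigr|=O\Bigl(\sqrt{(k+1)\textstyle\sum_d\rho_d^2}\Bigr)=O\Bigl(\sqrt{c\,(k+1)\,2^{k(1-\nu)}}\Bigr).$$

For small $c$, these bounds sum to at most $1/2$. Then $1+2\sum_d\pm\rho_d\cos d\theta$, summed range by range, is nonnegative. It is the spectral density of a Gaussian sequence with correlations $\pm\rho_d$. The signs of that sequence have correlations $\frac2\pi\arcsin(\pm\rho_d)=\pm t_d$, as required.

**Part 2.** Discard symbols of probability zero. Since $I_X(d)\to0$, Pinsker's inequality gives $p_d\to p\times p$. The second order expansion of $I_X$ turns Eq. (7.1) into

$$d^\nu\sum_{x,y}g_{xy}(d)^2=c'(1+\omega_d)+o(1),\qquad c'=2c\ln2,\tag{A.8}$$

with $g_{xy}$ as in Eq. (A.5). We show that each $g_{xy}$ has a short approximate description.

Fix $g=g_{xy}$, with measure $\mu$, and put

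$$\lambda(d)=\Bigl(1-\frac{|d-3n|}{2n}\Bigr)_+,\qquad F_n(\theta)=\sum_d\lambda(d)g(d)e^{-id\theta}.$$

Then $|F_n|\le\Phi_n*|\mu|$, where $\Phi_n(\theta)=\sum_{|j|<2n}(1-\frac{|j|}{2n})e^{ij\theta}\geq0$ is the Fejér kernel. Every translate of $\Phi_n$ has mean $1$ on the grid $\theta_j=2\pi j/(4n)$, $0\le j<4n$.

Given $\eta>0$, the Lebesgue decomposition lets us split $\mu$ into three parts. For large $n$ they contribute to $F_n$ as follows.

- The first has a trigonometric polynomial as its density and contributes nothing.
- The second has total variation at most $\eta^2$. By Markov's inequality it contributes at most $\eta$ outside a fraction $\eta$ of the grid.
- The third is carried by a compact null set. A small neighbourhood of that set contains at most a fraction $\eta$ of the grid, and outside it the contribution tends to zero uniformly.

As $\eta$ is arbitrary, there are sets $J_n$ of $o(n)$ indices such that $F_n(\theta_j)=o(1)$ uniformly for $j\notin J_n$.

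By Eq. (A.8), the vector $v(d)=n^{\nu/2}\lambda(d)g(d)$, $n<d\le5n$, has bounded entries. Its unitary discrete Fourier transform is

$$\hat v(j)=\tfrac12\,n^{(\nu-1)/2}F_n(\theta_j).$$

Since $\nu\le1$, this is $o(1)$ outside $J_n$. Round each coefficient to the nearest Gaussian integer. For large $n$, the result $\hat w$ is supported on $J_n$ and satisfies $\|\hat v-\hat w\|_2^2=o(n)$ and $\|\hat w\|_2^2=O(n)$.

The set $J_n$ can be described in $o(n)$ bits. By the Cauchy–Schwarz inequality, writing the entries of $\hat w$ in unary takes $O(|J_n|+\sqrt{n|J_n|})=o(n)$ bits. By Parseval's identity, the inverse transform $w$ satisfies $w(d)=v(d)+o(1)$ for all but $o(n)$ values of $d$.

Do this for each of the finitely many pairs $x,y$. On $2n\le d<4n$ we have $\lambda(d)\ge1/2$, and the left side of Eq. (A.8) equals

$$(d/n)^\nu\,\lambda(d)^{-2}\sum_{x,y}v_{xy}(d)^2.$$

Substitute $w_{xy}$ for $v_{xy}$, use fixed rational approximations of $\nu$ and $c'$, and compare the result with $3c'/2$. This recovers all but $o(n)$ of the bits $\omega_d$, and listing the errors takes $o(n)$ bits. Thus $K(\omega_{2n}\cdots\omega_{4n-1})=o(n)$. Summing over dyadic $n$ concludes the proof. □
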